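\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,natbib,enumitem,mdframed,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\xhdr}[1]{\medskip{\noindent\bfseries #1.}}
\newcommand{\virt}{\textsc{Virtual+}}
\newcommand{\res}{\textsc{Reserve}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Online Attacks with a Surrogate:\\ Sharp Bounds for the Stochastic $k$-Secretary Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who may corrupt $k$ points of a data stream often has to choose them from the scores of a surrogate model. Mladenovic et al.\ modeled this as the \emph{stochastic $k$-secretary problem}. They showed that \virt\ keeps a fraction $\gamma$ of its competitive ratio if the best $k$ points are among the $k$ highest scores with probability $\gamma$. We determine how far any algorithm can improve on this guarantee. For $k=2$ the optimal ratio is $0.4417\ldots\times\gamma$, against $0.4273\ldots\times\gamma$ for \virt. For large $k$ it is
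\[
\gamma\Big(1-\frac{\pi}{2}\sqrt{\frac{\ln k-2\ln\ln k-\ln(2\pi e^2)+o(1)}{k}}\Big).
\]
At $\gamma=1$ this is also the optimal probability-competitive ratio of the uniform matroid secretary problem, whose distance from one was known only up to a constant factor. If the guarantee on the surrogate holds only on average, the optimal fool rate is $\gamma(1-\Theta(\sqrt{\ln(e/\gamma)/k}))$ down to $\gamma=k^{-1/2}$, and the relative gap then stops growing to first order. Finally, the logarithmic penalty persists on i.i.d.\ data, where the sharp constant is $1$ instead of $\pi/2$.
\end{abstract}

\section{Introduction}

In an online adversarial attack \citep{mladenovic}, $n$ data points pass by in random order and the attacker may perturb $k$ of them. Every decision is final. If the attacker can evaluate the target model, choosing the points is a $k$-secretary problem, and a fraction $1-O(k^{-1/2})$ of the offline optimum is attainable \citep{kleinberg}. A blackbox attacker sees only the scores that a surrogate model gives to the points.

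For this case \citet{mladenovic} introduced the stochastic $k$-secretary problem. They assume that a point of the true top $k$ lies in the surrogate's top $k$ with probability at least $\gamma$. Their Theorem~2 states that \virt\ then has ratio at least $\gamma C_k$, where $C_k$ is its ratio without noise. Here $C_2\approx0.4273$, and $C_k$ tends to $1-1/e$ \citep{berczi}. Better noiseless algorithms exist, so one might hope to multiply the best noiseless ratio by $\gamma$.

Two obstacles prevent this, even if the surrogate identifies the top $k$ perfectly.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Scrambled ranks.} The point that matters most may have the $k$-th highest score. On arrival, such a point is hard to tell from those just outside the top $k$.
\item \textbf{The cost of a margin.} To catch that point reliably, the attacker must also accept many points outside the top $k$. These use up the budget that the other good points need.
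\end{enumerate}
The same conflict arises when a comparison-based algorithm must select \emph{each} of the $k$ best items with high probability. \citet{soto} achieved probability $1-O(\sqrt{\log k/k})$ for that task, and \citet{abdi} recently proved that this order is optimal. To our knowledge, neither the leading constant nor the exact optimum for $k=2$ was known.

\xhdr{Main Contributions}
We prove impossibility results for all online algorithms, including randomized ones that use the numerical scores, and we give algorithms that match them.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item The optimal stochastic ratio is exactly $\gamma P_k$, where $P_k$ is the best selection probability that can be guaranteed to each of the top $k$ ranks (Theorem~\ref{thm:reduction}).
\item We find $P_2=0.4417\ldots$, so the guarantee of \virt\ for two selections can be raised by less than $0.015\gamma$ (Theorem~\ref{thm:two}).
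\item Our main result determines $1-P_k$ to three terms, with leading term $\frac\pi2\sqrt{\ln k/k}$ (Theorem~\ref{thm:main}). The matching algorithm, \res, ends the stream by turning down the highest scores in favor of borderline ones.
\item If $\gamma$ is only the average overlap of the two top-$k$ sets, we find the order of the optimal gap for every $\gamma$, and its sharp constant as $\gamma\to0$ (Theorem~\ref{thm:average}).
\item On i.i.d.\ data, the optimal ratio to the offline surrogate attack is $1-(1+o(1))\sqrt{\ln k/k}$ (Theorem~\ref{thm:iid}).
\end{itemize}

\section{Background and Preliminaries}\label{sec:prelim}

\xhdr{Ordinal Algorithms}
An item has \emph{rank} $a$ if its score is the $a$-th largest of all $n$ scores. Its \emph{relative rank} is its rank among the items seen up to and including its arrival. A possibly randomized algorithm is \emph{ordinal} if it uses only relative ranks. Such an algorithm selects the item of rank $a$ with a probability $p_a$ that does not depend on the scores. We write $q_a=1-p_a$. For $1\le m\le k$ define
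\[
P_{k,m}=\lim_{n\to\infty}\ \max_{\text{ordinal algorithms}}\ \min_{B\subseteq[k],\,|B|=m}\ \frac1m\sum_{a\in B}p_a,
\qquad P_k=P_{k,1}.
\]
The maximum is nonincreasing in $n$, because a dummy worst item can be inserted at a random position. So the limit exists. It is nondecreasing in $m$. In the language of \citet{soto}, $P_k$ is the optimal probability-competitive guarantee for uniform matroids of rank $k$.

\xhdr{Continuous Time}
We describe our algorithms for items of ranks $1,2,\dots$ that arrive at independent uniform times in $[0,1]$. To run one on $n$ items, draw $n$ uniform times, assign them in increasing order, and simulate dummy items of ranks $n+1,n+2,\dots$. Selected dummies count toward the budget. This preserves $p_1,\dots,p_n$. Our algorithms reject everything before a positive time and accept only bounded relative ranks, so finitely many dummies suffice.

We use the following standard fact (\citealp{gianini}; \citealp[Lemma~3]{berczi}). The arrival times of the items of relative rank $r$ form a Poisson process of intensity $dt/t$, and these processes are independent for different $r$. If the item of rank $a$ arrives at time $t$, its relative rank is
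\[
R_a(t)\sim1+\Bin(a-1,t).
\]
The processes before time $t$ keep their law and are independent of $R_a(t)$. Indeed, given the set of earlier items, their arrival times are independent and uniform on $[0,t]$.

\xhdr{Notation}
Let $Z$ be standard normal, with density $\varphi$ and upper tail $\tail$. Put $\psi(y)=\E(Z-y)^+=\varphi(y)-y\tail(y)$. We always let $n\to\infty$ first. The symbol $o(1)$ refers to $k\to\infty$.

\section{Optimal Stochastic Secretary Algorithms}

\subsection{Surrogate Attacks as Max--Min Problems}

\begin{mdframed}
\textbf{Stochastic $k$-Secretary Problem.}
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{Values.} The items have fixed hidden values $v_1,\dots,v_n\ge0$, not all zero. The set $T$ contains the $k$ most valuable items, with ties broken by index.
\item \textbf{Scores.} The items have independent random scores $\V_1,\dots,\V_n$ with unknown laws. The set $\widehat T$ contains the $k$ items of highest score. Ties are broken by independent uniform labels, which the algorithm sees.
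\item \textbf{Selection.} The scores are revealed in an independent uniformly random order. The algorithm knows $n,k,\gamma$. It accepts or rejects each item on arrival and ends with a set $S$ of at most $k$ items.
\end{itemize}
\end{mdframed}

The feasibility assumption of \citet{mladenovic} can be read as a statement about each item of $T$, or about a random item of $T$. We treat both readings.

\begin{assumption}[Itemwise feasibility]\label{as:item}
$\P(i\in\widehat T)\ge\gamma$ for every $i\in T$.
\end{assumption}
\begin{assumption}[Average feasibility]\label{as:avg}
$\E|T\cap\widehat T|\ge\gamma k$.
\end{assumption}

Write $v(S)=\sum_{i\in S}v_i$. Let $C^*(k,\gamma)$ be the limit, as $n\to\infty$, of the best worst-case value of $\E v(S)/v(T)$ under Assumption~\ref{as:item}. Assumption~\ref{as:avg} can allow one dominant item to be hidden completely, so there the useful objective is $\E|S\cap T|/k$. Let $G^*(k,\gamma)$ be the corresponding limit.

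\begin{theorem}\label{thm:reduction}
For all $k\ge1$ and $\gamma\in(0,1]$, we have $C^*(k,\gamma)=\gamma P_k$. If $m=\gamma k$ is an integer, then $G^*(k,\gamma)=\gamma P_{k,m}$.
\end{theorem}

The proof, in \S\ref{app:reduction}, uses a standard Ramsey argument to show that numerical scores do not help. The main work is to determine $P_k$.

\subsection{Two Selections}

Let $t_2=1/(1+\ln4)\approx0.4191$, and let $t_1\approx0.2586$ be the root of $\ln(t_2/t)=1-2t$ in $(0,t_2)$. Consider the following rule. For the first selection, accept relative rank $1$ from time $t_1$ and relative rank $2$ from time $t_2$. For the second selection, accept either from time $1/2$.

\begin{theorem}\label{thm:two}
This rule is optimal for $k=2$, and $P_2=\frac14+t_1(1-t_1)=0.4417\ldots$.
\end{theorem}

The proof is in \S\ref{app:two}. Without noise, the best ordinal ratio is $0.4886\ldots$, and numerical values allow $0.492$ \citep{chan}. Hence the inequality $C_s\ge\gamma C$ between the stochastic and noiseless ratios of \virt\ does not extend to these algorithms. It fails for every algorithm with $k=2$ whose noiseless ratio exceeds $P_2$.

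\subsection{\res\ for General $k$}

Algorithm~\ref{alg:reserve} uses a cutoff $c(t)$ that lies a few standard deviations above $kt$. It therefore rarely overlooks the item of rank $k$, but it runs out of budget shortly before the stream ends. A borderline item would then face two risks: missing the cutoff and arriving too late. An item well inside the top $k$ faces only the second. \res\ keeps its last $\rho$ selections for borderline items, so that each item faces essentially one risk.

\begin{algorithm}[ht]
\caption{\res}\label{alg:reserve}
\textbf{Inputs:} sampling time $\tau$, cutoff function $c$, reserve $\rho$, width $D$. Start with $S=\emptyset$.\\
\textbf{Sampling phase:} Reject all items that arrive before time $\tau$.\\
\textbf{Selection phase:}
\begin{algorithmic}[1]
\FOR{each item arriving at a time $t\ge\tau$ with relative rank $r\le c(t)$}
\IF{$|S|<k-\rho$}
\STATE add the item to $S$
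\ELSIF{$|S|<k$ and $r\ge kt-D$}
\STATE add the item to $S$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
As $k\to\infty$,
\[
P_k=1-\frac\pi2\sqrt{\frac{\ln k-2\ln\ln k-\ln(2\pi e^2)+o(1)}{k}},
\]
and \res\ attains this expansion with suitable parameters.
\end{theorem}

The proof is in \S\ref{app:main}. The leading constant has a short explanation. At time $t$, a margin of $z$ standard deviations admits extra items at rate $z\sqrt{k(1-t)/t}$. This integrates to $\frac\pi2z\sqrt k$ wasted selections. Balancing $\frac\pi2z/\sqrt k$ against the miss probability $\tail(z)$ gives $z\sim\sqrt{\ln k}$. The expansion is asymptotic, and its correction terms are too large to make it a numerical estimate at budgets such as $k=1000$.

\xhdr{Connection to Prior Work}
The closest result is Theorem~7.1 of \citet{abdi}, which gives $1-P_k=\Theta(\sqrt{\log k/k})$. Their lower bound has constant $1/64$ and holds for all $n\ge2k$. It weighs the guarantee for rank $k$ against the sum of the guarantees for all $k$ ranks, using selection probabilities at the midpoint of the stream. We use the same two guarantees, but solve an exact testing problem at every time $t$. The resulting bound also identifies the cutoff that \res\ should use.

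\section{Other Noise Models}

\subsection{Average Overlap}

\citet{mladenovic} test their assumption by measuring $|T\cap\widehat T|/k$, and find values from about $0.06$ to $0.33$. This is the $\gamma$ of Assumption~\ref{as:avg}. If $T$ is the set of points on which the attack succeeds, then $\gamma$ is the fool rate guaranteed to an offline attacker who picks $\widehat T$. The best guarantee online is $G^*(k,\gamma)$.

\begin{theorem}\label{thm:average}
Let $\gamma=m/k$ with $m\in[k]$, and write $G^*(k,\gamma)=\gamma(1-\eps)$. The following hold uniformly in $m$ as $k\to\infty$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $k^{-1/2}\le\gamma\le1/2$ and $\tail(z)=\gamma$, then
\[
(1-o(1))\,\frac{\pi\varphi(z)}{2\gamma}\ \le\ \sqrt k\,\eps\ \le\ (1+o(1))\Big(\frac{\pi\varphi(z)}{2\gamma}+\psi\big(\tfrac\pi2z\big)\Big).
\]
\item If $\gamma\le k^{-1/2}$, then $\eps=(\frac\pi2+o(1))\sqrt{\ln k/k}$.
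\item If $\gamma\ge1/2$, then $\eps=\Theta(k^{-1/2})$.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{app:average}. As $\gamma\to0$, both bounds in (a) are asymptotic to $\frac\pi2\sqrt{2\ln(1/\gamma)}$. At $\gamma=0.1$, both constants already lie between $2.75$ and $2.77$. A weaker surrogate thus lowers the offline fool rate and also increases the fraction of it that is lost online.

\subsection{I.I.D.\ Data}

The hard instances behind Theorem~\ref{thm:reduction} put valuable items at exact ranks, which independent sampling cannot do. Suppose instead that the pairs $(v_i,\V_i)$ are i.i.d.\ from an unknown law, with $v_i\ge0$ and $0<\E v_i<\infty$. Let $Q_k(n)$ be the best worst-case value of $\E v(S)/\E v(\widehat T)$. This compares the online attacker with the offline attacker who uses the same surrogate, so no feasibility assumption is needed.

\begin{theorem}\label{thm:iid}
Both $\liminf_nQ_k(n)$ and $\limsup_nQ_k(n)$ are $1-(1+o(1))\sqrt{\ln k/k}$. The impossibility holds even for values in $\{0,1\}$.
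\end{theorem}

The proof is in \S\ref{app:iid}. Independent sampling improves the constant, but does not restore the noiseless rate $k^{-1/2}$.

\xhdr{Open Questions}
We do not know the exact constant in Theorem~\ref{thm:average} for fixed $\gamma<1$, or closed forms for $P_3$ and $P_4$.

\section{Conclusion}

We have determined the optimal ratio of the stochastic $k$-secretary problem exactly for $k=2$ and to three terms for large $k$. The factor $\gamma$ in the guarantee of \citet{mladenovic} cannot be improved. The factor that multiplies it can be raised from $C_k$ to $P_k$ and no further. This leaves little room above \virt\ for two selections. For large budgets it leaves much more, but a surrogate still increases the gap by a factor of order $\sqrt{\log k}$, even on i.i.d.\ data.

\appendix

\section{Proof of the Optimal Ratio for $k=2$}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
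We maximize $p_2$ alone, and then check that the maximizing rule has $p_1\ge p_2$.

With $n$ items, the relative ranks are independent and the $i$-th is uniform on $[i]$. Given the first $i$ of them, the $i$-th item has rank $2$ with probability $w_1(i)=\frac{i(n-i)}{n(n-1)}$ if its relative rank is $1$. The probability is $w_2(i)=\frac{i(i-1)}{n(n-1)}$ if its relative rank is $2$, and zero otherwise. Let $U^n_j(i)$ be the best probability of selecting rank $2$ after step $i$ with $j$ selections left. Then $U^n_0=0$, $U^n_j(n)=0$, and
\[
U^n_j(i-1)=U^n_j(i)+\frac1i\sum_{r=1}^2\big(w_r(i)-U^n_j(i)+U^n_{j-1}(i)\big)^+ .
\]
With $t=i/n$, this is an Euler scheme for
\begin{equation}\label{eq:ode}
-tU_j'=\big(t(1-t)-\Delta_j\big)^++\big(t^2-\Delta_j\big)^+,\qquad \Delta_j=U_j-U_{j-1},\qquad U_j(1)=0 .
\end{equation}
The system is Lipschitz on each interval $[\delta,1]$, so the scheme converges there to its unique solution. The first $\delta n$ steps contribute at most $\delta$. Hence the largest possible $p_2$ tends to $U_2(0^+)$.

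We have $U_1=t(1-t)$ on $[\frac12,1]$ and $U_1=\frac14$ on $(0,\frac12]$. We claim that
\[
\Delta_2(t)=\begin{cases}
2t(1-t+t\ln t), & \frac12\le t\le1,\\
t-t^2\ln4, & t_2\le t\le\frac12,\\
t^2+t\ln(t_2/t), & t_1\le t\le t_2,\\
t_1(1-t_1), & 0<t\le t_1.
\end{cases}
\]
This function is continuous. On the first interval $\Delta_2\le t(1-t)\le t^2$, because $1-t+2t\ln t$ is convex and nonpositive at both endpoints. On the second, $\Delta_2\le t^2\le t(1-t)$. On the third, $t^2\le\Delta_2\le t(1-t)$, because $1-2t+\ln(t/t_2)$ increases on $(0,\frac12)$ and vanishes at $t_1$. On the fourth, both positive parts vanish. With these signs, differentiation verifies \eqref{eq:ode} on each interval. Thus $P_2\le U_2(0^+)=\frac14+t_1(1-t_1)$.

With $j$ selections left, the stated rule accepts when the reward, $t(1-t)$ or $t^2$, is at least $\Delta_j$. Its value functions therefore solve \eqref{eq:ode}, and it has $p_2=U_2(0^+)$. Let $g(t,r)$ be the probability that it accepts an item of relative rank $r$ arriving at time $t$. Whenever it would accept relative rank $2$, it would also accept relative rank $1$. Hence
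\[
p_1=\int_0^1g(t,1)\,dt\ \ge\ \int_0^1\big((1-t)g(t,1)+tg(t,2)\big)\,dt=p_2.\qedhere
\]
\end{proof}

\section{Optimal Ratio for General $k$}\label{app:main}

From now on we write
\[
\ell=\ln k,\qquad \tau=k^{-0.55},\qquad s_t=\sqrt{kt(1-t)},\qquad \sigma_t=\sqrt{(1-t)/t},
\]
so that $s_t/t=\sqrt k\,\sigma_t$. Let $X_j\sim\Bin(j,t)$, with $t$ clear from context, and let $b_a(r)=\P(R_a(t)=r)$. The number $t\,b_a(r)$ is the probability that the $r$-th success in Bernoulli$(t)$ trials occurs at trial $a$. Therefore, for integers $c\ge0$,
\begin{equation}\label{eq:sums}
\sum_{a\le j}\P(R_a(t)>c)=\frac{\E(X_j-c)^+}{t},\qquad
\sum_{a>j}\P(R_a(t)\le c)=\frac{\E(c-X_j)^+}{t}.
\end{equation}

\subsection{Three Lemmas}

The first lemma is a relaxation in the spirit of the linear programs of \citet{buchbinder} and \citet{chan}.

\begin{lemma}\label{lem:limit}
Fix $k$ and a sequence of ordinal algorithms with $n\to\infty$. There is a measurable $g:(0,1)\times\N\to[0,1]$ such that, along a subsequence, the selection probabilities converge to
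\[
p_a=\int_0^1\E\,g(t,R_a(t))\,dt\quad\text{for every }a,\qquad\text{and}\qquad\sum_{a\ge1}p_a\le k .
\]
\end{lemma}
\begin{proof}
Let $g_n(t,r)$ be the probability of accepting at step $i=\lceil tn\rceil$, given that the relative rank is $r$. Set it to zero for $r>i$. The relative order of the first $i-1$ items is independent of the pair formed by the rank and the relative rank of item $i$. So rank $a$ is selected with probability $\int_0^1\sum_{r\le a}b^n_a(r)g_n(t,r)\,dt$, where $b_a^n(r)$ is a hypergeometric probability that tends to $b_a(r)$ for each $t$. Choose a subsequence along which every $g_n(\cdot,r)$ converges weakly in $L^2(0,1)$. This gives the formula. The budget and Fatou's lemma give the inequality.
\end{proof}

\begin{lemma}\label{lem:test}
Let $(p_a)$ be as in Lemma~\ref{lem:limit}. Let $W=\{k-w+1,\dots,k\}$ with $w\in[k]$, and let $\beta>0$. Then
\[
\sum_{a\in W}q_a+\beta\sum_{a\le k}q_a\ \ge\ \int_0^1\inf_{c\in\{0,1,\dots\}}\Big[\sum_{a\in W}\P(R_a(t)>c)+\frac\beta t\,\E(c-X_k)^+\Big]dt .
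\]
\end{lemma}
\begin{proof}
The budget gives $\sum_{a\le k}q_a\ge\sum_{a>k}p_a$. So the left side is at least
\[
\int_0^1\sum_r\big[(1-g(t,r))A_r+\beta g(t,r)B_r\big]dt,\qquad A_r=\sum_{a\in W}b_a(r),\quad B_r=\sum_{a>k}b_a(r).
\]
The integrand is smallest when $g(t,\cdot)$ is the indicator of $\{r:A_r>\beta B_r\}$. For $r\le a$, the ratio $b_{a+1}(r)/b_a(r)=a(1-t)/(a+1-r)$ increases in $r$. Hence, on $r\le k$, the ratio $A_r/b_k(r)$ is nonincreasing and $B_r/b_k(r)$ is nondecreasing. Also $A_r=0$ for $r>k$. The minimizing set therefore has the form $\{1,\dots,c\}$, possibly with $c=0$. Now apply \eqref{eq:sums}.
\end{proof}

Call an item \emph{eligible} if it passes line~1 of \res. Let $N_t$ count the eligible items before time $t$. By \S\ref{sec:prelim}, any given item arrives before time $\tau$ or after at least $j$ eligible items with probability
\[
\theta_j=\tau+\int_\tau^1\P(N_t\ge j)\,dt .
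\]

\begin{lemma}\label{lem:budget}
Suppose $c(t)\ge kt$ and $\int_\tau^1(c(t)/t-k)\,dt\le F$. For $j\in[k]$, let $\mu=F+k-j$, and let $\Gamma_j$ be a sum of $j$ independent unit exponentials. Then
\[
\theta_j\le\tau+\frac{\mu+\E(\Gamma_j-j-\mu)^+}{k}.
\]
In particular, $\theta_j\le\tau+\mu/k+9k/\mu^3$ if $\mu>0$.
\end{lemma}
\begin{proof}
The variable $N_t$ is Poisson with mean at most $kt+F$, so $\P(N_t\ge j)\le\P(\Gamma_j\le kt+F)$. The integral over $t$ is at most $\E(k+F-\Gamma_j)^+/k$, which is the stated fraction. For the last claim use $(y-\mu)^+\le y^4/\mu^3$ and $\E(\Gamma_j-j)^4=3j^2+6j\le9k^2$.
\end{proof}

\subsection{Normal Approximation}

We use the de Moivre--Laplace theorem in the following form \citep[Chapter~1]{bollobas}. If $Y$ is binomial with standard deviation $s\to\infty$, and $|y|=o(s^{1/3})$, then $\P(Y>\E Y+ys)=(1+o(1))\tail(y)$. The success probability may vary, so the same holds for Poisson variables by taking limits. Uniformly for $t\in[\tau,1-\tau]$, we obtain
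\begin{align}
\P(X_k>kt+ys_t)&=(1+o(1))\,\tail(y) &&\text{for }|y|\le2\sqrt\ell,\label{eq:tail}\\
\E(X_k-kt-ys_t)^+&=(1+o(1))\,s_t\psi(y) &&\text{for }|y|\le\sqrt\ell+1.\label{eq:excess}
\end{align}
For \eqref{eq:excess}, integrate \eqref{eq:tail} from $y$ to $2\sqrt\ell$. By Cauchy--Schwarz, the rest of the tail contributes at most $s_t\P(X_k>kt+2\sqrt\ell s_t)^{1/2}=O(s_t/k)$, whereas $\psi(y)\ge k^{-1/2-o(1)}$. Moving a cutoff by $O(1)$ moves $y$ by $O(1/s_t)$ and does not affect either estimate.

Put $\lambda=\ell/\sqrt k$ and $L=\ln\frac{k}{2\pi\ell^2}$. For $t\in[\tau,1-\tau]$, define $z_t>0$ by
\[
\varphi(z_t)=\lambda\sigma_t,\qquad\text{that is,}\qquad z_t^2=L-\ln\sigma_t^2 .
\]
Since $|\ln\sigma_t^2|\le0.55\ell$, we have $0.4\ell\le z_t^2\le1.6\ell$ for large $k$. The beta integral gives $\int_0^1\sigma_t^{2x}dt=\pi x/\sin\pi x$ for $0<x<1$. Its value and derivative at $x=\frac12$ are
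\[
\int_0^1\sigma_t\,dt=\frac\pi2,\qquad\int_0^1\sigma_t\ln\sigma_t^2\,dt=\pi .
\]
For fixed $\eta\ge0$, Taylor's theorem gives
\[
\sqrt{z_t^2+\eta}=\sqrt L+\frac{\eta-\ln\sigma_t^2}{2\sqrt L}+O\Big(\frac{1+\ln^2\sigma_t}{\ell^{3/2}}\Big).
\]
The function $\sigma_t(1+\ln^2\sigma_t)$ is integrable, and its integral outside $[\tau,1-\tau]$ is $k^{-\Omega(1)}$. This proves the first estimate below. The second follows by dominated convergence.
\begin{equation}\label{eq:integrals}
\int_\tau^{1-\tau}\sigma_t\sqrt{z_t^2+\eta}\,dt=\frac\pi2\sqrt{L-2+\eta}+o(\ell^{-1/2}),\qquad
\int_\tau^{1-\tau}\frac{\sigma_t}{z_t}\,dt=\frac{\pi/2+o(1)}{\sqrt\ell}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\eps=1-P_k$. The claim is equivalent to $\sqrt k\,\eps=\frac\pi2\sqrt{L-2}+o(\ell^{-1/2})$.

\xhdr{Impossibility}
Apply Lemma~\ref{lem:limit} to optimal algorithms, so that $q_a\le\eps$ for all $a\le k$. Use Lemma~\ref{lem:test} with $w=1$ and $\beta=\ell/k$. The variable $R_k(t)$ stochastically dominates $X_k$, and $\E(c-X_k)^+\ge(c-kt)^+$. Writing $c=kt+ys_t$, we get
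\[
(1+\ell)\eps\ \ge\ \int_\tau^{1-\tau}\inf_{y\in\mathbb R}\big[\P(X_k>kt+ys_t)+\lambda\sigma_ty^+\big]dt .
\]
We bound the bracket in three ranges. For $y<0$, it is at least its value at $0$. For $y>2\sqrt\ell$, its second term alone exceeds $\lambda\sigma_t(z_t+1/z_t)$. For $0\le y\le2\sqrt\ell$, \eqref{eq:tail} bounds it below by $\kappa\tail(y)+\lambda\sigma_ty$, where $\kappa=1-o(1)$ depends only on $k$. This function is convex on $y\ge0$ and has its minimum at $y_*=\sqrt{z_t^2+2\ln\kappa}=z_t+o(1/z_t)$. By Mills' ratio, the minimum is
\[
\lambda\sigma_t\Big(y_*+\frac{\tail(y_*)}{\varphi(y_*)}\Big)=\lambda\sigma_t\Big(z_t+\frac{1+o(1)}{z_t}\Big),
\]
uniformly in $t$. Now \eqref{eq:integrals} and $L\sim\ell$ give
\[
\sqrt k\,\eps\ \ge\ \frac{\ell}{1+\ell}\cdot\frac\pi2\Big(\sqrt{L-2}+\frac{1-o(1)}{\sqrt\ell}\Big)=\frac\pi2\sqrt{L-2}-o(\ell^{-1/2}).
\]

\xhdr{Algorithm}
Fix $\eta>0$. Run \res\ with $\rho=\lceil k^{0.4}\rceil$, $D=k^{0.8}$, and
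\[
c(t)=kt+s_t\sqrt{z_t^2+\eta}\quad\text{on }[\tau,1-\tau],\qquad c(t)=kt\quad\text{on }(1-\tau,1].
\]
By \eqref{eq:integrals}, Lemma~\ref{lem:budget} applies with $F=\sqrt k\,\big(\frac\pi2\sqrt{L-2+\eta}+o(\ell^{-1/2})\big)$. We show that
\begin{equation}\label{eq:goal}
\max_{a\le k}q_a\le F/k+o\big((k\ell)^{-1/2}\big).
\end{equation}

\xhdr{Case 1: $a\le k-D/2$}
An eligible item is selected if fewer than $k-\rho$ eligible items precede it. Therefore
\[
q_a\le\theta_{k-\rho}+\sup_{t\ge\tau}\P(R_a(t)>kt).
\]
Lemma~\ref{lem:budget} bounds the first term by $F/k+O(k^{-0.55}+k^{-1/2}\ell^{-3/2})$. The variable $R_a(t)$ has mean at most $kt-Dt/2+1$ and variance at most $kt$. So Bernstein's inequality bounds the second term by $\exp(-\Omega(D^2\tau/k))=\exp(-\Omega(k^{0.05}))$.

\xhdr{Case 2: $k-D/2<a\le k$}
The variable $R_a(t)$ is stochastically at most $X_k+1$. By \eqref{eq:tail} and \eqref{eq:integrals}, the item fails to be eligible with probability at most
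\[
2\tau+(1+o(1))\int_\tau^{1-\tau}\frac{e^{-\eta/2}\lambda\sigma_t}{z_t}\,dt=(e^{-\eta/2}+o(1))\,\frac Fk .
\]
Let $t_0=1-k^{-0.45}$. If the item is eligible, it is selected unless one of the following events occurs.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $N_{t_0}\ge k-\rho$.
\item More than $\rho$ eligible items with $r\ge kt-D$ arrive after time $t_0$.
\item The item's own relative rank is below $kt-D$.
\end{enumerate}
The count in (i) is Poisson with mean at most $k-k^{0.55}+F$. The count in (ii) is Poisson with mean $O(Dk^{-0.45})=O(k^{0.35})$. In (iii), $R_a(t)$ falls at least $D/2$ below its mean. By Chernoff bounds, each event has probability $\exp(-k^{\Omega(1)})$. Since $e^{-\eta/2}<1$, we get $q_a\le F/k$ for large $k$.

\medskip
This proves \eqref{eq:goal} for every fixed $\eta>0$. Letting $\eta$ tend to zero slowly enough with $k$ completes the proof.
\end{proof}

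\section{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

The next argument goes back to \citet{moran}. See \citet{correa}, \citet{cohen} and \citet{gravin} for its use in online selection.

\begin{lemma}\label{lem:ramsey}
For every algorithm on $n$ items, there is an ordinal algorithm with the following property. For each $\eta>0$ there is an infinite set $H\subseteq\N$ such that, on every sequence of $n$ distinct scores from $H$, the laws of the two selected sets are within $\eta$ in total variation.
\end{lemma}
\begin{proof}
Describe the algorithm by its probability of accepting at step $i$, given the first $i$ scores and its earlier decisions. Set this to zero on impossible histories. To each $i$-element subset of $\N$, attach the table of these probabilities, indexed by the $i!$ orders and the $2^{i-1}$ decision histories. Round the entries down to multiples of $1/M$. This is a finite coloring.

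Apply the infinite Ramsey theorem for $i=1,\dots,n$ in turn. We obtain an infinite set $H_M$ on which the rounded table depends only on $i$. Along a subsequence of values of $M$, these tables converge. The limit defines an ordinal algorithm. It respects the budget, since all entries after $k$ acceptances are zero. For large $M$ in the subsequence, its entries are within $\eta/n$ of the original ones on $H_M$. Couple the two algorithms step by step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Given the scores, an ordinal algorithm selects rank $a$ with probability $p_a$. Under Assumption~\ref{as:item}, it therefore selects each item of $T$ with probability at least $\gamma\min_{a\le k}p_a$. This attains $\gamma P_k$.

Next, let $f(j)$ be the sum of the $j$ smallest of $p_1,\dots,p_k$, interpolated linearly. This function is convex and nondecreasing. Under Assumption~\ref{as:avg}, Jensen's inequality gives $\E|S\cap T|\ge\E f(|T\cap\widehat T|)\ge f(m)$. This attains $\gamma P_{k,m}$.

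For the converse, take any algorithm with $n\ge2k$, and let $\eta\in(0,1)$. Let $(p_a)$ and $H$ come from Lemma~\ref{lem:ramsey}. Let $a\le k$ minimize $p_a$, and choose $b>k$ with $p_b\le k/(n-k)$. Take $h_1>\dots>h_{2n-1}$ in $H$. For $j<n$, give item $j$ the value $\eta2^{-j}$ and the fixed score $h_{2j}$. Give item $n$ the value $1$. Its score is $h_{2a-1}$ with probability $\gamma$ and $h_{2b-1}$ otherwise, so its rank is $a$ or $b$.

The scores are independent, and $T=\{1,\dots,k-1,n\}$. Items $1,\dots,k-1$ always lie in $\widehat T$, so Assumption~\ref{as:item} holds. The ratio is at most $\gamma p_a+k/(n-k)+2\eta$.

For Assumption~\ref{as:avg}, use fixed distinct scores from $H$. Give value $1$ to the $m$ ranks in $[k]$ with the smallest $p_a$, and to the $k-m$ ranks outside $[k]$ with the smallest $p_a$. Give value $0$ to all others. Then $|T\cap\widehat T|=m$ and $\E|S\cap T|\le f(m)+k^2/(n-k)+k\eta$. In both cases, let $\eta\to0$ and then $n\to\infty$.
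\end{proof}

\section{Proof of Theorem~\ref{thm:average}}\label{app:average}

\begin{proof}
By Theorem~\ref{thm:reduction}, $\eps=1-P_{k,m}$.

\xhdr{Algorithm for (a)}
Run \res\ with $\rho=0$ and $c(t)=kt+zs_t$. Here $0\le z\le\sqrt\ell$, and Lemma~\ref{lem:budget} applies with $F=\frac\pi2z\sqrt k$. The central limit theorem and uniform integrability give $\E(\Gamma_k-k-x\sqrt k)^+=\sqrt k(\psi(x)+o(1))$, uniformly in $x\ge0$. Thus
\[
\sqrt k\,\theta_k\le\tfrac\pi2z+\psi(\tfrac\pi2z)+o(1).
\]
For any $B\subseteq[k]$ of size $m$, equations \eqref{eq:sums} and \eqref{eq:excess} give
\[
\sum_{a\in B}q_a\le m\theta_k+\int_\tau^1\frac{\E(X_k-\lfloor c(t)\rfloor)^+}{t}\,dt\le m\theta_k+(1+o(1))\frac\pi2\sqrt k\,\psi(z)+o(1).
\]
The last $o(1)$ covers $t>1-\tau$, where the numerator is at most $s_t+1$. Divide by $m=\gamma k\ge\sqrt k$ and use $\gamma z+\psi(z)=\varphi(z)$. Since $\varphi(z)/\gamma\ge2\varphi(0)$, the additive errors can be absorbed. This proves the upper bound in (a).

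\xhdr{Impossibility for (a)}
Apply Lemma~\ref{lem:limit} to optimal algorithms. Then $\sum_{a\in B}q_a\le m\eps$ for every $B\subseteq[k]$ with $|B|\le m$. By averaging, $\sum_{a\le k}q_a\le k\eps$. To prove a uniform bound, it suffices to treat sequences along which $\gamma$ tends to a limit $\gamma_0$. In Lemma~\ref{lem:test} we again write $c=kt+ys_t$.

\xhdr{Case 1: $\gamma_0>0$}
Take $w=\lfloor k^{3/4}\rfloor$ and fix $\alpha\in(0,\gamma_0)$. Let $B$ consist of $W$ and $m-w$ uniformly chosen other ranks in $[k]$. For large $k$, each other rank is included with probability at least $\alpha$. Hence
\[
m\eps\ge(1-\alpha)\sum_{a\in W}q_a+\alpha\sum_{a\le k}q_a .
\]
Apply Lemma~\ref{lem:test} with $\beta=\alpha/(1-\alpha)$. By \eqref{eq:sums}, the first term in its bracket is $[\E(X_k-c)^+-\E(X_{k-w}-c)^+]/t$.

Fix $t$ and let $y$ range over a bounded set. The cutoff exceeds $\E X_{k-w}$ by $(1+o(1))wt$. Since $(x-d)^+\le x^2/(4d)$ for $d>0$, the subtracted expectation is $O(k/w)=o(\sqrt k)$. So the bracket, multiplied by $(1-\alpha)/(\sqrt k\sigma_t)$, converges uniformly on this set to
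\[
(1-\alpha)\psi(y)+\alpha\psi(-y)=\psi(y)+\alpha y .
\]
The first term of the bracket decreases in $y$, and its limit is unbounded as $y\to-\infty$. The second increases in $y$, and its limit is unbounded as $y\to\infty$. The infimum can therefore be restricted to bounded $y$. The minimum of $\psi(y)+\alpha y$ is $\varphi(\tail^{-1}(\alpha))$. Fatou's lemma now gives
\begin{equation}\label{eq:iso}
\liminf\ \gamma\sqrt k\,\eps\ \ge\ \frac\pi2\,\varphi\big(\tail^{-1}(\alpha)\big).
\end{equation}
Let $\alpha$ increase to $\gamma_0$.

\xhdr{Case 2: $\gamma_0=0$}
Here $z\to\infty$ and $\varphi(z)/\gamma\sim z\sim\sqrt{2\ln(1/\gamma)}$. Take $w=\lfloor\sqrt k\rfloor\le m$ and $\beta=\gamma z$. For $a\in W$, the variable $R_a(t)$ stochastically dominates $X_k-w$. So Lemma~\ref{lem:test} gives
\[
\gamma k(1+z)\eps\ \ge\ \int_0^1\inf_y\big[w\,\P(X_k>kt+ys_t+w)+\gamma z\sqrt k\,\sigma_ty^+\big]dt .
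\]
Fix $t$ and $\eta\in(0,1)$. If $y\ge(1-\eta)z$, the second term is at least $(1-\eta)\gamma z^2\sqrt k\sigma_t$. Otherwise, since $w/s_t=O(1)$, \eqref{eq:tail} bounds the first term below by $w\gamma^{(1-\eta)^2+o(1)}$. For large $k$ this exceeds the previous bound. Fatou's lemma and $\eta\to0$ give $\sqrt k\,\eps\ge(\frac\pi2-o(1))z$. This completes (a).

\xhdr{Parts (b) and (c)}
For (b), use $P_k\le P_{k,m}\le P_{k,\lceil\sqrt k\rceil}$ together with Theorem~\ref{thm:main} and part (a). For (c), the upper bound on $\eps$ follows from $P_{k,m}\ge P_{k,\lfloor k/2\rfloor}$. The proof of \eqref{eq:iso} applies to every $\gamma_0\in(0,1]$, and $\alpha=1/4$ gives the lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

\begin{proof}
Let $U_i$ be the upper quantile of the tie-broken score of item $i$. It is uniform on $(0,1)$. Put $h(u)=\E[v_i\mid U_i=u]$. Given $U_i=u$, the item has rank $1+\Bin(n-1,u)$. For an ordinal algorithm define
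\[
f_n(u)=\E\,p_{1+\Bin(n-1,u)},\qquad \omega_n(u)=\P(\Bin(n-1,u)<k).
\]
Then
\begin{equation}\label{eq:iid}
\E v(S)=n\int_0^1hf_n\,du,\qquad\E v(\widehat T)=n\int_0^1h\omega_n\,du .
\end{equation}
Let $\Pi_x$ be Poisson with mean $x$. Put $x_0=k-\sqrt{k\ell}$ and $\delta=\P(\Pi_{x_0}\ge k)$. The normal approximation gives $\delta\sim\tail(\sqrt\ell)=\Theta((k\ell)^{-1/2})$.

\xhdr{Impossibility}
Suppose some algorithms have ratio at least $1-\eps$ on all laws with values in $\{0,1\}$, for infinitely many $n$. Fix such an $n$ and an interval $J\subset(0,1)$, and apply Lemma~\ref{lem:ramsey}. Draw each score uniformly from $M$ points of $H$. Give it value $1$ if it is the $j$-th largest point with $j/M\in J$, and value $0$ otherwise. Ties have probability at most $n^2/M$.

Letting $M\to\infty$ and then $\eta\to0$ shows that the ordinal algorithm satisfies $\int_Jf_n\ge(1-\eps)\int_J\omega_n$. Both functions are continuous and $J$ is arbitrary, so $f_n\ge(1-\eps)\omega_n$. Put $u=x/n$ and apply Lemma~\ref{lem:limit}. We obtain
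\[
f(x):=\E\,p_{1+\Pi_x}=\int_0^1\E\,g(t,1+\Pi_{xt})\,dt\ \ge\ (1-\eps)\P(\Pi_x<k).
\]
Also $\int_0^\infty f=\sum_ap_a\le k$. Since $f\ge1-\eps-\delta$ on $[0,x_0]$, it follows that
\begin{equation}\label{eq:twobounds}
1-f(x_0)\le\eps+\delta,\qquad\int_{x_0}^\infty f(x)\,dx\le\sqrt{k\ell}+k(\eps+\delta).
\end{equation}

Add $\ell/k$ times the second inequality to the first. Bound the resulting left side as in Lemma~\ref{lem:test}, now with
\[
A_r=\P(\Pi_{x_0t}=r-1),\qquad B_r=\int_{x_0}^\infty\P(\Pi_{xt}=r-1)\,dx=\frac{\P(\Pi_{x_0t}<r)}{t}.
\]
The ratio $B_r/A_r=\int_{x_0}^\infty(x/x_0)^{r-1}e^{-(x-x_0)t}dx$ increases in $r$, so a cutoff is again optimal. This gives
\[
(1+\ell)(\eps+\delta)+\ell\sqrt{\ell/k}\ \ge\ \int_0^1\inf_c\Big[\P(\Pi_{x_0t}\ge c)+\frac{\ell}{kt}(c-x_0t)^+\Big]dt .
\]
Fix $t$ and $\eta\in(0,1)$. If $c\ge x_0t+(1-\eta)\sqrt{kt\ell}$, the second term is at least $(1-\eta)t^{-1/2}\ell\sqrt{\ell/k}$. Otherwise the first term is at least $k^{-(1-\eta)^2/2-o(1)}$, which is larger for large $k$. By Fatou's lemma and $\int_0^1t^{-1/2}dt=2$, the integral is at least $(2-o(1))\ell\sqrt{\ell/k}$. Hence $\eps\ge(1-o(1))\sqrt{\ell/k}$.

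\xhdr{Algorithm}
Fix $\eta>0$. Run \res\ with $\rho=0$ and
\[
c(t)=\big\lceil x_0t+(1+\eta)\sqrt{kt\ell}\,\big\rceil\ \ge\ kt .
\]
Lemma~\ref{lem:budget} applies with $F=(1+2\eta+o(1))\sqrt{k\ell}$, so $\theta_k\le(1+2\eta+o(1))\sqrt{\ell/k}$. By the independence noted in \S\ref{sec:prelim},
\[
f_n(u)=\int_\tau^1\P\big(\Bin(n-1,ut)<c(t)\big)\,\P(N_t<k)\,dt .
\]
We claim that for large $k$, and then all large $n$,
\begin{equation}\label{eq:compare}
\P\big(\Bin(n-1,ut)<c(t)\big)\ge(1-\delta)\,\omega_n(u)\qquad\text{for all }u\in(0,1),\ t\in[\tau,1).
\end{equation}
This gives $f_n\ge(1-\delta)(1-\theta_k)\omega_n$. The theorem then follows from \eqref{eq:iid}, since $\eta$ is arbitrary.

To prove \eqref{eq:compare}, fix $t$ and write $c=c(t)$. The case $c\ge k$ is immediate, so assume $c<k$. Let $u_0=x_0/(n-1)$. Since $kt\ge k^{0.45}$, Bernstein's inequality gives
\[
\P(\Bin(n-1,u_0t)\ge c)\le k^{-(1+\eta)^2/2+o(1)}\le\delta/2,
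\]
uniformly in $t$ and $n$. This proves \eqref{eq:compare} for $u\le u_0$.

For $u\ge u_0$, consider $d(u)=\P(\Bin(n-1,ut)<c)-\omega_n(u)$. We have $d(0)=0$ and $d(1)\ge0$. Since $1-\omega_n(u_0)\to\delta$, we also have $d(u_0)\ge0$ for large $n$, uniformly in $t$. Differentiating the binomial tails shows that $d'(u)$ has the sign of
\[
\Lambda(u)=\text{const}+(k-c)\ln u+(n-1-k)\ln(1-u)-(n-1-c)\ln(1-ut).
\]
The function $u(1-u)(1-ut)\Lambda'(u)$ is affine, because its quadratic terms cancel. It is positive at $0$ and negative at $1$. So $\Lambda$ first increases from $-\infty$ and then decreases to $-\infty$.

Thus $d$ first decreases strictly, then possibly increases, and then decreases. As $d(u_0)\ge0=d(0)$, the point $u_0$ lies beyond the first decreasing stretch. Therefore $d\ge\min\{d(u_0),d(1)\}\ge0$ on $[u_0,1]$, which proves \eqref{eq:compare}.
\end{proof}

\section{Related Work}

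\xhdr{$k$-secretary}
\citet{babaioff} and \citet{albers} analyzed simple rules for small $k$ without noise. \citet{buchbinder} and \citet{chan} characterized the ordinal rules that maximize the expected number of top-$k$ items selected, which is $kP_{k,k}$ in our notation. \citet{berczi} analyzed the rule of \virt\ under the name Greedy-Improving. Scaling the budget with elapsed time, as our cutoffs do before the margin is added, is an idea used by \citet{kesselheim} for packing linear programs.

\xhdr{Other objectives}
Selecting the second-best item with one choice has limiting value $1/4$ \citep{rose,vanderbei}. This is the function $U_1$ in \S\ref{app:two}, where the passage to a differential equation follows \citet{mucci}. \citet{krieger} studied a single selection from noisy observations. \citet{cohen} asked how many items must be retained to include all of the top $k$, whereas our budget is fixed at $k$.

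\end{document}
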